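# Recovering Causal Effects When the Selection Mechanism Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical corrections for selection bias ask the analyst to name the variables that determine entry into the sample. We show that most of this knowledge is unnecessary. We consider a known semi-Markovian diagram, finite variables with positive distributions, and selection driven by an unknown set of observed variables. Our benchmark is an oracle that knows this set and must estimate the effect consistently, uniformly under an overlap condition. Call a variable *fatal* if selection on it alone defeats the oracle. The fatal variables can be listed from the diagram in polynomial time.

We give a procedure that sees only the diagram and the biased distribution. If no cause of selection is fatal, then for almost all parameter values it returns the true effect when the oracle can succeed, and reports failure when the oracle cannot. The exceptional parameter values cannot be eliminated, and the analogous statement for unknown confounding is false.

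## Introduction

A causal diagram describes a population, and it may rest on decades of research. A selection mechanism describes one dataset: who volunteered, who dropped out, whose record survived. The investigator often knows much less about the second than about the first. Yet the standard theory takes both as input, and different selection mechanisms call for different corrections.

Consider Fig. 1(a), and let $P^*(v)=P(v\mid S=1)$ be the distribution of the sampled units. If the selection indicator $S$ depends only on $E$, then

$$P_x(y)=\sum_w P^*(w\mid e)\,P^*(y\mid x,z,w,e).\tag{1}$$

If it depends only on $F$, then

$$P_x(y)=\frac{\sum_w P^*(w\mid f)\,P^*(x,y\mid z,w,f)}{\sum_w P^*(w\mid f)\,P^*(x\mid z,w,f)}.\tag{2}$$

Each formula can be biased under the other mechanism, and both can be biased when $S$ depends on $E$ and $F$ together. It seems that someone who does not know the mechanism cannot proceed.

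| | Directed edges | Bidirected edges |
|---|---|---|
| (a) | $W\to Z\to X\to Y$ | $W\leftrightarrow Y,\quad Z\leftrightarrow E\leftrightarrow X,\quad W\leftrightarrow F\leftrightarrow X$ |
| (b) | $W\to X\to Y$ | $W\leftrightarrow Y,\quad W\leftrightarrow E,\quad X\leftrightarrow F$ |

*Figure 1: Two population diagrams.*

There is, however, a check. The right sides of (1) and (2) have free variables that the left sides lack, so a valid formula must be constant in them. We prove that, for a suitable family of formulas in any diagram, this check is generically sufficient as well, provided no fatal variable drives selection.

Recovery under a known mechanism was developed in (Bareinboim and Pearl 2012; Bareinboim, Tian, and Pearl 2014). Our starting point is (Bareinboim and Tian 2015), which gave the algorithm RC for simultaneous selection and confounding. That paper also observed that expressions which agree in the population can behave differently under selection. Later work added external data (Correa, Tian, and Bareinboim 2019), generic recovery from marginal constraints (Evans and Didelez 2015), and a sound algorithm that conditions on the ancestors of $S$ (Abouei et al. 2024). All of these take the parents of $S$ as given. Methods based on ancestral graphs do not, but they target the selected subpopulation (Spirtes, Meek, and Richardson 1995; Chen and Mooij 2026).

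The closest precedent in spirit is the disjunctive cause criterion (VanderWeele and Shpitser 2011), which uses limited knowledge to find a valid set of pretreatment covariates whenever one exists. Constraints in the data have been used to validate back-door and front-door formulas (Entner, Hoyer, and Spirtes 2013; Bhattacharya and Nabi 2022). Free variables in identifying formulas are studied as trapdoor variables in (Helske, Tikka, and Karvanen 2021). We know of no earlier result that matches a known-mechanism oracle in arbitrary semi-Markovian diagrams.

For finite, positive models with selection on observed variables, we prove the following.

- We characterize when an oracle that knows the parents of $S$ has a uniformly consistent estimator under overlap (Theorem 1). This covers every case solved by RC, and some that RC misses.
- Our main result is a procedure that does not know these parents. If none of them is fatal, it reproduces both the oracle's answer and its verdict on recoverability for almost all parameters (Theorem 2).
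- When the oracle can succeed, we obtain confidence sets that are valid at all parameters and shrink at the root-$N$ rate at almost all of them (Corollary 1).
- No procedure can remove the words "almost all," and none can do the same for unknown confounding (Propositions 1 and 2).

## Models, Queries, and Uniform Recoverability

Let $G$ be an acyclic directed mixed graph on $V=\{V_1,\dots,V_n\}$. The sets $Pa(R)$ and $An(R)$ include $R$. We write $G_R$ for the induced subgraph and $An_R(D)$ for the ancestors of $D$ in $G_R$. A set is *ancestral* if it contains its ancestors. A set $R$ is *connected* if $G_R$ is a single c-component, that is, connected by bidirected edges. We abbreviate $V_i\in R$ to $i\in R$.

A *model* has an independent latent variable for each bidirected edge. All variables have finite domains of size at least two. The latent distributions and the tables $P(v_i\mid pa_i,u^i)$ are strictly positive. The parents of $S$ form a set $\Pi\subseteq V$, and

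$$P^*(v)\propto P(v)\,s(\pi),\qquad s(\pi)=P(S=1\mid\pi)\in(0,1].$$

Throughout, $A=An(\Pi)$. "Almost every model" refers to Lebesgue measure on all these parameters, for arbitrary fixed domains and fixed $\Pi$.

Following (Tian and Pearl 2002), put $Q[R]=\sum_uP(u)\prod_{i\in R}P(v_i\mid pa_i,u^i)$. This is a function of $Pa(R)$, and it has two standard properties:

- **(Q1)** If $H$ is ancestral in $G_R$, then $\sum_{R\setminus H}Q[R]=Q[H]$.
- **(Q2)** If no bidirected edge joins the disjoint sets $R$ and $R'$, then $Q[R\cup R']=Q[R]\,Q[R']$.

Our target is $P_x(y\mid c)$, where $X,Y,C$ are disjoint and $C$ is an ancestral set of baseline covariates. Taking $C=\emptyset$ gives the usual effect $P_x(y)$. Let $D^*=An_{V\setminus X}(Y\cup C)$. A *relevant component* is a c-component of $G_{D^*}$ not contained in $C$. By (Q1) and (Q2),

$$P_x(y\mid c)\;\propto\sum_{D^*\setminus(Y\cup C)}\ \prod_{D\text{ relevant}}Q[D],\tag{3}$$

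with normalization over $y$. Dividing a factor $Q[D]$ by a function of $c$ does not change the result.

**Definition 1 (Uniform Recoverability)** *The effect is uniformly recoverable given $\Pi$ if the following holds for all finite domains, all values $x,y,c$, and all $\eta>0$. Some sequence of estimators, based on $G$, $\Pi$ and independent draws from $P^*$, converges in probability to $P_x(y\mid c)$ uniformly over the models satisfying*

$$P^*(x,c)\ge\eta\quad\text{and}\quad P(v\setminus a\mid a)\ge\eta\ \text{ for all }v.\tag{4}$$

Condition (4) provides overlap while allowing selection of any strength. Bareinboim and Tian (2015) ask instead that $P^*$ determine the effect uniquely. We do not characterize effects that are unique in their sense but fail Definition 1.

## Recoverability with a Known Mechanism

We first determine what the oracle can do. RC is not an adequate benchmark. Take Fig. 1(b) with $\Pi=\{E,F\}$. Every vertex is an ancestor of $Y$ or $S$, and both c-components contain an ancestor of $S$. So RC, as printed in Fig. 4 of (Bareinboim and Tian 2015), fails at its third line. Yet Lemma 1 below gives

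$$P_x(y)=\sum_wP^*(w\mid e,f)\,P^*(y\mid x,w,e,f).$$

This example conflicts with the completeness of that algorithm reported in (Correa, Tian, and Bareinboim 2019), and we do not use that result.

Fix a relevant component $D$. The next definition adapts the hedges of (Shpitser and Pearl 2006).

**Definition 2 (Admissibility)** *Let $B$ be ancestral. A $B$-hedge is a connected set $R\supsetneq D$ with $R\subseteq An_R(D)\cup B$. The set $B$ is admissible for $D$ if $B\cap D\subseteq C$ and there is no $B$-hedge.*

Ancestral subsets of admissible sets are admissible. The procedure in Fig. 2 runs the usual identification steps (Tian and Pearl 2002; Huang and Valtorta 2006) within the strata of $B$. This idea and its soundness are essentially those of (Abouei et al. 2024), whose s-hedges are close to our $B$-hedges. We give the short proof because we will later run the procedure with a wrong $B$.

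> **Function Stratify**$(D,B,p)$
>
> INPUT: an ancestral set $B$ with $B\cap D\subseteq C$, and a positive distribution $p$ on $V$.
> OUTPUT: a function $\Phi_B(p)$ of $v$, or FAIL.
>
> 1. Fix a topological order listing $B$, then $C\setminus B$, then the rest. Set $T=V$ and $K=p(v\setminus b\mid b)$.
> 2. Let $H=An_T(D)\cup(T\cap B)$. Replace $K$ by $\sum_{T\setminus H}K$.
> 3. Let $T'$ be the c-component of $G_H$ containing $D$. Replace $K$ by $\prod_{i\in T'\setminus B}K_i$, where $K_i=\sum_{H^{>i}}K\big/\sum_{H^{\ge i}}K$.
> 4. If $T'\ne T$, set $T=T'$ and go to line 2. Otherwise return $K$ if $T=D$, and FAIL if not.

*Figure 2: The formula associated with $B$. Here $H^{>i}$ denotes the members of $H$ after $V_i$, and the other superscripts are analogous.*

**Lemma 1** *Stratify succeeds if and only if $B$ is admissible, which can be checked in polynomial time. If $B$ is admissible and $\Pi\subseteq B$, then $\Phi_B(P^*)=Q[D]/Q[D\cap B]$.*

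*Proof.* A $B$-hedge contained in $T$ is contained in $H$, and hence in $T'$. Conversely, the final $T$ is either $D$ or a $B$-hedge. The sets depend only on the graph, and there are at most $n$ rounds. This proves the first claim.

For the second, we show that $K=Q[T]/Q[T\cap B]$ at the start of every round. This holds initially because $P^*(v\setminus b\mid b)=P(v)/P(b)$. The set $H$ is ancestral in $G_T$, and $Q[T\cap B]$ involves only variables in $B$. So line 2 produces $Q[H]/Q[H\cap B]$ by (Q1). For $i\in T'\setminus B$, (Q1) and (Q2) give

$$K_i=\frac{Q[H^{\le i}]}{Q[H^{<i}]}=\frac{Q[T'^{\,\le i}]}{Q[T'^{\,<i}]}.$$

The product telescopes to $Q[T']/Q[T'\cap B]$. □

Since $Q[D\cap B]$ is a function of $c$, this output can replace $Q[D]$ in (3).

All of our counterexamples come from one construction. It is a version of the parity models of (Shpitser and Pearl 2006) and the perturbations of (Evans 2018).

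**Lemma 2** *Let $q_i(v_i\mid pa_i)$ be positive conditional distributions, and let $R_1,\dots,R_m$ be connected sets. For $i\in R_j$, let $\varphi_{ji}(v_i,pa_i)$ sum to zero over $v_i$. Put $\psi_j=t_j\prod_{i\in R_j}\varphi_{ji}/q_i$. For all sufficiently small real $t_j$, there is a model in which*

$$Q[T]=\prod_{i\in T}q_i\ \sum_J\prod_{j\in J}\psi_j\qquad\text{for all }T\subseteq V.$$

*Here $J$ ranges over the index sets, including the empty one, whose $R_j$ are pairwise disjoint subsets of $T$. Any latent domains of size at least $2^m$ suffice.*

*Proof.* Choose a bidirected spanning tree of each $R_j$. For each edge $e$ of the $j$th tree, let the latent variable on $e$ encode an independent fair sign $\xi_{je}$. Choose numbers $\rho_{ji}$, $i\in R_j$, of equal magnitude and with product $t_j$. Define

$$P(v_i\mid pa_i,u^i)=q_i+\sum_{j:\,i\in R_j}\rho_{ji}\,\varphi_{ji}\prod_{e}\xi_{je},$$

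where $e$ ranges over the edges of the $j$th tree at $V_i$. These are positive tables for small $t_j$.

Expand their product over $T$, so that each vertex chooses $q_i$ or one index $j$. If the vertices choosing $j$ form a nonempty proper subset of $R_j$, then some $\xi_{je}$ appears exactly once, and the term has mean zero. In the remaining terms every sign that appears is squared. □

We mostly use the following case, with $m=1$. Let $R$ be connected, and let $L\subseteq R$ contain every vertex with no child in $R$. Choose functions $\sigma_i(v_i)$ that sum to zero and, for $i\notin L$, vanish nowhere. Let each vertex of $R\setminus L$ pick a child in $R$. Take $\varphi_i$ to be $\sigma_i$ divided by the product of the $\sigma$'s of the vertices that picked $V_i$. With $\sigma_L=\prod_{i\in L}\sigma_i$, we obtain

$$Q[T]=\prod_{i\in T}q_i\cdot\Big(1+\mathbf 1\{R\subseteq T\}\,\frac{t\,\sigma_L}{\prod_{i\in R}q_i}\Big).\tag{5}$$

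**Theorem 1** *The effect $P_x(y\mid c)$ is uniformly recoverable given $\Pi$ if and only if $An(\Pi)$ is admissible for every relevant component.*

*Proof.* (if) We have $A\cap D^*\subseteq C$. By Lemma 1 and (3), the effect is therefore a function of $P(\cdot\mid a)$, for any one value $a$ consistent with $x$ and $c$. This function is uniformly continuous on the distributions bounded below by $\eta$. By (4), the number of records in the most frequent such stratum tends to infinity in probability, uniformly over models. Given the $A$-values, those records are independent draws from $P(\cdot\mid a)$. The plug-in estimator is thus uniformly consistent.

(only if) Suppose $A$ is not admissible for $D$. We first build two models on variables with values $\pm1$, using (5) with uniform $q_i$ and $\sigma_i=v_i$. Write $\chi_L=\prod_{i\in L}v_i$, and absorb the constant $\prod q_i$ into a small $t>0$.

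- If some $V_i$ lies in $(D\cap A)\setminus C$, put $D_0=\{V_i\}$. Let model 1 be uniform, and let model 2 use $R=L=D_0$.
- Otherwise there is an $A$-hedge $R$. Put $D_0=D\setminus C$. Let model 1 use this $R$ with $L=D\cup(R\cap A)$, and let model 2 use $D$ for both sets.

Given that all signs in $A$ are $+1$, the two models have the same distribution. It is uniform in the first case and proportional to $1+t\chi_{D\setminus A}$ in the second.

Now intervene on $X$ and condition on all signs in $C$ being $+1$. The mean of $\chi_{D_0}$ is $t$ in model 2. We claim it is $0$ in model 1. This is clear in the first case, and in the second when $R$ meets $X$. If $R$ avoids $X$, then $L\not\subseteq D\cup C$, since otherwise $R$ would be a connected subset of $D^*$ larger than $D$. So $L\setminus C\ne D_0$, and the claim follows from the orthogonality of distinct monomials.

Next we add coordinates to the variables, with the same mechanisms in both models.

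*Carrying the difference to $Y$.* Each vertex of $D^*\setminus(C\cup Y)$ picks a child in $D^*$, necessarily outside $C$. Each vertex of $D^*\setminus C$ gets a second sign. This is the product of the second signs of the vertices that picked it, its own first sign if it lies in $D_0$, and a private sign of mean $1/2$. The product of the second signs over $Y$ equals $\chi_{D_0}$ times independent noise of nonzero mean.

*Carrying the conditioning to $S$.* Each vertex of $A$ gets a flag. The flag is on when its first sign is $+1$ and all its parents' flags are on, and it is then flipped with probability $\varepsilon$. Let $s=1$ when all flags in $\Pi$ are on, and $s=\varepsilon$ otherwise.

Let $x$ and $c$ have all signs $+1$ and all flags on. At $\varepsilon=0$, selection is exactly the event that all first signs in $A$ are $+1$. Hence $P_1^*=P_2^*$ and $P^*_1(x,c)>0$, while the effects differ at some $y$. These quantities are continuous at $\varepsilon=0$, and the tables outside $A$ do not involve $\varepsilon$. So for small $\varepsilon>0$ both models are positive and satisfy (4) with a fixed $\eta$. Their effects stay apart, while for each sample size the total variation distance between the samples tends to zero with $\varepsilon$. No estimator is uniformly consistent. □

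This benchmark includes every success of RC. Indeed, RC never discards a vertex of $A$, of $D$, or of an $A$-hedge. It succeeds only by passing a c-component disjoint from $A$ to the ordinary identification algorithm. An $A$-hedge inside that component would be an ordinary hedge, on which that algorithm fails.

## Recoverability with an Unknown Mechanism

From now on, $\Pi$ is hidden from the analyst.

**Definition 3 (Fatal Variable)** *A variable $M$ is fatal if $An(M)$ is inadmissible for some relevant component.*

By Theorem 1, a single fatal member of $\Pi$ defeats the oracle. By Lemma 1, the fatal variables can be listed in polynomial time.

Avoiding this list is far from sufficient for recovery. Start from $W\to X\to Y$ and $W\leftrightarrow Y$, add further variables, and choose any family of nonempty subsets of them. For each subset, add a bidirected path from $W$ to $X$ with one new interior vertex per member, and draw an arrow from that vertex to the member. A hedge for $\{Y\}$ must contain $W$, hence $X$, hence one entire path. So $P_x(y)$ is uniformly recoverable under selection on some of the further variables exactly when they include none of the chosen subsets. Every downward-closed pattern can occur, and there can be exponentially many maximal admissible sets.

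The data can nevertheless choose among these sets. We say that an admissible set $B$ *passes at $p$* if the function $\Phi_B(p)$ depends only on the variables in $Pa(D)$. By Lemma 1, every admissible $B\supseteq\Pi$ passes at $P^*$.

One might hope for the converse, but for small sets the test can be empty. In Fig. 1(b), the set $B=\emptyset$ gives $\sum_wp(w)p(y\mid x,w)$, which always passes. The remedy is to test only sets that are maximal under inclusion.

**Lemma 3** *Let $B$ be a maximal admissible set for $D$. Let $M\notin B$ be a variable with $An(M)$ admissible for $D$, and let $s$ be any nonconstant selection probability depending only on $M$. For any domains, there is a model with this $s$ in which $B$ does not pass at $P^*$.*

*Proof.* **Step 1: a variable that exposes the error.** Let $M_0$ be the earliest member of $An(M)\setminus B$ in the order used by Stratify. The set $B\cup\{M_0\}$ is ancestral and meets $D$ only within $C$. By maximality, it has a hedge $R$. Since $R$ is not a $B$-hedge, $M_0\in R\setminus An_R(D)$.

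Let $L$ be the set of vertices with no child in $R$. Then $L\subseteq D\cup B\cup\{M_0\}$. Moreover $M_0\in L$, because a child in $An_R(D)$ or in $B$ would put $M_0$ in the same set.

If $L\subseteq D\cup\{M_0\}$, then $R\subseteq An_R(D)\cup An(M)$, contradicting the admissibility of $An(M)$. Hence there is a vertex

$$V_b\in(L\cap B)\setminus D.$$

It has no child in $D$, so $V_b\notin Pa(D)$. We will make $\Phi_B(P^*)$ depend on $V_b$.

Let $V_d$ be the last member of $D$. Since $D\not\subseteq C$ and $D\cap B\subseteq C$, we have $V_d\notin B\cup C$. As $An(M)\cap D\subseteq C$, also $V_d\notin An(M)$. A child of $V_d$ can therefore lie neither in $An_R(D)$ nor in $B\cup\{M_0\}$. So $V_d\in L$.

**Step 2: the model.** Choose a directed path $M_0\to\dots\to M_k=M$, possibly with $k=0$. It avoids $B$ and $V_d$. Let all $q_i$ be uniform, except for tables $q_{M_j}(m_j\mid m_{j-1})$ with $j\ge1$. Starting from $h_k=s$, choose these positive tables successively so that

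$$h_{j-1}(m_{j-1})=\sum_{m_j}q_{M_j}(m_j\mid m_{j-1})\,h_j(m_j)$$

is nonconstant. This is possible because $h_j$ is nonconstant. Define conditional distributions

$$q'_{M_0}\propto h_0,\qquad q'_{M_j}=q_{M_j}h_j/h_{j-1}\quad(j\ge1),$$

and $q'_i=q_i$ off the path. Then $s\prod_iq_i\propto\prod_iq'_i$.

Apply (5) to $R$ and $L$ with a small $t>0$. Take $\sigma_{M_0}$ to be $h_0$ minus its average, and take all other $\sigma_i$ nowhere zero. Put

$$\beta=\sum_{m_0}q'_{M_0}\sigma_{M_0}>0,\qquad \sigma=\sigma_{L\setminus\{M_0\}},\qquad g_0=\frac{t\,\sigma_{M_0}}{\prod_{i\in R}q_i}.$$

Then $P^*\propto(1+\sigma g_0)\prod_iq_i'$. Neither $g_0$ nor any $q_i'$ depends on $V_b$ or $V_d$. The function $\sigma$ involves only variables in $D\cup B$, and it sums to zero over $v_d$.

**Step 3: running Stratify.** We claim that at the start of every round,

$$K=(1+\sigma g)\prod_{i\in T\setminus B}q_i',\tag{6}$$

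where $g$ depends on neither $V_b$ nor $V_d$. Summing $P^*$ over $v_d$ removes the term $\sigma g_0$, so $P^*(b)=\prod_{i\in B}q'_i$. Thus (6) holds initially with $g=g_0$.

In line 2, the summed variables lie outside $D\cup B$ and have no children in $H$. The form (6) is preserved, with $H$ in place of $T$ and with $g$ replaced by the average

$$\sum_{T\setminus H}\ g\prod_{i\in T\setminus H}q'_i.\tag{7}$$

In line 3, $V_d$ is the last member of $H$, and summing over it removes $\sigma g$. Hence $K_i=q'_i$ for $i\ne d$, and $K_d=q'_d(1+\sigma g)$. This line deletes some factors $q_i'$ and leaves $g$ unchanged, which proves the claim.

**Step 4: $g$ becomes positive.** If $R\subseteq T$ at the start of a round, then $R\setminus\{M_0\}\subseteq H$. If also $M_0\in H$, then $R\subseteq T'$. The final set $D$ omits $M_0$. So there is a round in which $M_0$ is summed out, and $R\subseteq T$ holds in that round and all earlier ones.

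The denominator of $g_0$ involves only the variables $M_j$ and $M_{j-1}$ for which $j\ge1$ and $M_j\in R$. Such an $M_j$ lies outside $B\cup\{M_0\}$, so it belongs to $An_R(D)$. While $R\subseteq T$, neither it nor any of its parents is summed out.

Consequently $g=g_0$ until the round that sums out $M_0$. In that round, (7) gives

$$g=\frac{t\beta}{\prod_{i\in R}q_i}>0,$$

because $q'_{M_0}$ involves no parent. Later rounds take averages, which preserve positivity.

The output is $(1+\sigma g)\prod_{i\in D\setminus B}q'_i$ with $g>0$. It involves $V_b$ only through the nonconstant factor $\sigma_b$ of $\sigma$, whose other factors are nowhere zero. So it depends on $V_b\notin Pa(D)$. □

Figure 3 gives the resulting procedure.

> **Function BlindRC**$(G,X,Y,C,p)$
>
> INPUT: the population diagram, the query, and the biased distribution $p$.
> OUTPUT: a value for $P_x(y\mid c)$, or FAIL.
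>
> 1. For each relevant component $D$, go through the sets $\Pi'\subseteq V$ in order of increasing size.
>    - If $An(\Pi')$ is admissible for $D$, enlarge it one vertex at a time to a maximal admissible set $B$.
>    - If this $B$ passes at $p$, keep $\Phi_B(p)$ and move to the next component.
> 2. If some component has no passing set, return FAIL.
> 3. Return (3), with the kept functions in place of the $Q[D]$.

*Figure 3: Recovery without the parents of $S$.*

The enlargement does reach a maximal set: if $B\subsetneq B'$ are admissible, the earliest member of $B'\setminus B$ can be added to $B$.

**Theorem 2** *Fix $G$, the query and finite domains, and suppose that no member of $\Pi\subseteq V$ is fatal. The following hold for almost every model.*

*(i) For every relevant component and every maximal admissible set $B$, the set $B$ passes at $P^*$ if and only if $\Pi\subseteq B$.*

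*(ii) If the effect is uniformly recoverable given $\Pi$, then BlindRC applied to $P^*$ returns $P_x(y\mid c)$. It tests at most $(n+1)^{|\Pi|}$ formulas per component.*

*(iii) If the effect is not uniformly recoverable given $\Pi$, then BlindRC returns FAIL.*

*Proof.* (i) Lemma 1 gives one direction in every model. For the other, suppose $M\in\Pi\setminus B$. Since $M$ is not fatal, Lemma 3 applies, and its model belongs to the parameter space for $\Pi$. It supplies two assignments that agree on $Pa(D)$ and give different values of $\Phi_B(P^*)$.

The difference of these two values is a rational function of the parameters. It is defined on the whole parameter space and is not identically zero. As in the usual argument for faithfulness (Meek 1995), its zero set has measure zero. There are finitely many pairs $(D,B)$, so (i) holds for all of them outside one null set.

(ii) By Theorem 1, $An(\Pi)$ is admissible for each component, so the search stops no later than $\Pi'=\Pi$. By (i), whichever set it accepts contains $\Pi$. Lemma 1 and (3) give the answer.

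(iii) By Theorem 1, $An(\Pi)$ is inadmissible for some component. No admissible set for that component contains $\Pi$, so by (i) none of the maximal ones passes. □

Uniform recoverability already implies that no member of $\Pi$ is fatal. Part (ii) therefore assumes nothing about $\Pi$ beyond what the oracle itself needs. Also, a FAIL is correct in every model, without exceptions, since an admissible set containing $\Pi$ always passes.

In Fig. 1(a), with target $P_x(y)$, the only relevant component is $\{Y\}$. The fatal variables are $W,Z,X,Y$, because $\{W,Y\}$ is a hedge for any ancestral set containing $W$. The whole graph is a hedge for $\{E,F\}$. The maximal admissible sets are $\{E\}$ and $\{F\}$, and their formulas are (1) and (2). For $\Pi\subseteq\{E,F\}$, the four possibilities are generically told apart:

| Parents of $S$ | (1) passes | (2) passes | Output |
|---|---|---|---|
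| none | yes | yes | either formula |
| $E$ | yes | no | (1) |
| $F$ | no | yes | (2) |
| $E,F$ | no | no | FAIL |

Theorem 2 also has a finite-sample counterpart. Let $\hat p$ be the empirical distribution of $N$ records, and let $\nu$ be the number of values of $V$. Consider all positive distributions $p$ with

$$\|p-\hat p\|_\infty\le\sqrt{\log(2\nu/\alpha)/(2N)}.$$

Let $I_N$ collect the values of (3) obtained from such a $p$, using for each component any maximal admissible set that passes at $p$. This construction does not use $\Pi$.

**Corollary 1** *Suppose the effect is uniformly recoverable given $\Pi$. In every model and for every $N$, the set $I_N$ contains $P_x(y\mid c)$ with probability at least $1-\alpha$. In almost every model, all points of $I_N$ lie within $O_P(N^{-1/2})$ of $P_x(y\mid c)$.*

*Proof.* By Hoeffding's inequality and a union bound, $P^*$ is among the distributions considered with probability at least $1-\alpha$. Maximal admissible sets containing $\Pi$ pass at $P^*$ and give the true effect.

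Now suppose Theorem 2(i) holds. Failing the test is an open condition, so on a neighborhood of $P^*$ only sets containing $\Pi$ can pass. The finitely many formulas built from those sets are smooth near $P^*$, and all equal the true effect at $P^*$. Every distribution considered is within $O_P(N^{-1/2})$ of $P^*$, which proves the claim. □

## Limits of Recoverability

Some restriction on $\Pi$ is unavoidable. In the graph $X\to Y$, every distribution produced by selection on the fatal variable $Y$ also arises with no selection at all. The exceptional set in Theorem 2 is unavoidable as well.

**Proposition 1** *In Fig. 1(a), there are models with $\Pi=\{E\}$ and with $\Pi=\{F\}$ that have the same $P^*$ and different $P_x(y)$. Hence no function of $G$ and $P^*$ is correct in every model whose effect is uniformly recoverable given its own $\Pi$.*

*Proof.* Let all observed variables take values $\pm1$. Let the $q_i$ be uniform, except that $E$ and $F$ have means $\bar e$ and $\bar f$. Put $\tilde e=e-\bar e$ and $\tilde f=f-\bar f$. For small $\gamma,\delta>0$, apply Lemma 2 to the following six sets.

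| $j$ | $R_j$ | Factors $\varphi_{ji}/q_i$ | $\psi_j$ |
|---|---|---|---|
| 1 | $Z,E,X$ | $zw,\ \tilde e,\ xz$ | $\delta\,xw\tilde e$ |
| 2 | $W,F,X$ | $w,\ \tilde f,\ x$ | $\delta\,xw\tilde f$ |
| 3 | $W,Y$ | $w,\ yx$ | $\gamma\,yxw$ |
| 4 | $Y$ | $y$ | $\mu\,y$ |
| 5 | $W,F,X,Y$ | $w,\ \tilde f,\ x,\ y$ | $\lambda\,yxw\tilde f$ |
| 6 | $W,Z,X,Y,E,F$ | $w,\ z,\ xz,\ y,\ \tilde e,\ \tilde f$ | $-\gamma\delta^2\,yxw\tilde e\tilde f$ |

The disjoint pairs are $(1,3)$, $(1,4)$ and $(2,4)$, and there is no disjoint triple. So $P=\kappa\prod_iq_i$, where

$$\kappa=1+\delta xw(\tilde e+\tilde f)+y\big[\gamma xw+\mu+\gamma\delta\tilde e+\mu\delta xw(\tilde e+\tilde f)+\lambda xw\tilde f-\gamma\delta^2xw\tilde e\tilde f\big].$$

Choose $(\bar e,\bar f,\mu,\lambda)$ to be $(0,0,0,\gamma\delta^2/2)$ in model 1 and $(\tfrac12,-\tfrac12,\gamma\delta/2,-\gamma\delta^2/2)$ in model 2. Both choices give

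$$\kappa=1+\delta xw(e+f)+\gamma y\big[xw+\delta e-\delta^2xwf(e-\tfrac12)\big].$$

Thus $P_1=2^{-6}\kappa$ and $P_2=2^{-6}(1+e/2)(1-f/2)\kappa$. Take $s_1=(2+e)/4$ and $s_2=1/(2-f)$. Both selected distributions are proportional to $(1+e/2)\kappa$. But $P_x(y)=Q[\{Y\}]=(1+\mu y)/2$ differs between the models. □

It is natural to ask whether the analyst could also remain ignorant of the bidirected edges, assuming only that the effect is identifiable. Here the two biases behave differently.

**Proposition 2** *Start with $W\to Z\to X\to Y$, $Z\to Y$ and $W\leftrightarrow Y$. Let $G_1$ add $Z\leftrightarrow X$, and let $G_2$ add $W\leftrightarrow X$. Then $P_{z,x}(y)$ is identifiable in both graphs. For binary observed variables and sufficiently large latent domains, no measurable function of $P(v)$ returns it in almost every model of both.*

*Proof.* Lemma 1 with $B=\Pi=\emptyset$ gives formula (1) in $G_1$ and formula (2) in $G_2$, with $e$ and $f$ omitted. At $p=(1+\delta xw)(1+\gamma yxw)/16$, they assign to $Y$ the means $0$ and $\gamma\delta$. Being rational functions, they differ at almost every $p$.

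In either graph, each of the 15 nonconstant monomials in the signs $w,z,x,y$ can serve as a term $\psi_j/t_j$ in Lemma 2, with uniform $q_i$:

- Singletons give $w,z,zw,x,xz$, and $y$ times any monomial in $x,z$.
- The set $\{W,Y\}$ gives $yw$ times any monomial in $x,z$.
- The monomials $xw$ and $xwz$ come from $\{Z,X\}$ in $G_1$ and from $\{W,X\}$ in $G_2$.

The map $(t_1,\dots,t_{15})\mapsto P$ has invertible derivative at zero. So both graphs generate a whole neighborhood of the uniform distribution. Any rule is therefore wrong, for one of the graphs, on a set of distributions of positive measure. By Sard's theorem, almost all of these are regular values of that graph's parametrization. Near a regular point the parametrization is a coordinate projection, so the corresponding models have positive measure. □

This example also explains why we take the parents of $S$ to be observed. Selecting on the agreement of two hidden causes acts like an added bidirected edge.

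## Conclusions

Given the population diagram, the location of selection generically need not be known, whereas the location of confounding must be. For finite, positive models with selection on observed variables, one procedure generically recovers every effect that is uniformly recoverable with the mechanism in hand. Once the fatal variables are excluded, the same procedure generically decides whether such recovery is possible. It does so by stratifying as far as the diagram permits and checking that the strata agree.

Three questions remain open. The search may test exponentially many formulas, and we do not know whether this can be avoided. We have not treated continuous variables. Finally, we do not know whether an oracle that is required only to determine the effect uniquely can also be matched.

## References

Abouei, A. M.; Mokhtarian, E.; Kiyavash, N.; and Grossglauser, M. 2024. Causal effect identification in a sub-population with latent variables. In *NeurIPS*. arXiv:2405.14547.

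Bareinboim, E., and Pearl, J. 2012. Controlling selection bias in causal inference. In *AISTATS*, 100–108.

Bareinboim, E., and Tian, J. 2015. Recovering causal effects from selection bias. In *AAAI*.

Bareinboim, E.; Tian, J.; and Pearl, J. 2014. Recovering from selection bias in causal and statistical inference. In *AAAI*, 2410–2416.

Bhattacharya, R., and Nabi, R. 2022. On testability of the front-door model via Verma constraints. In *UAI*. arXiv:2203.00161.

Chen, L., and Mooij, J. M. 2026. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.

Correa, J. D.; Tian, J.; and Bareinboim, E. 2019. Identification of causal effects in the presence of selection bias. In *AAAI*.

Entner, D.; Hoyer, P.; and Spirtes, P. 2013. Data-driven covariate selection for nonparametric estimation of causal effects. In *AISTATS*.

Evans, R. J. 2018. Margins of discrete Bayesian networks. *Annals of Statistics* 46(6A):2623–2656.

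Evans, R. J., and Didelez, V. 2015. Recovering from selection bias using marginal structure in discrete models. In *UAI Workshop on Advances in Causal Inference*.

Helske, J.; Tikka, S.; and Karvanen, J. 2021. Estimation of causal effects with small data in the presence of trapdoor variables. *Journal of the Royal Statistical Society, A* 184(3). arXiv:2003.03187.

Huang, Y., and Valtorta, M. 2006. Identifiability in causal Bayesian networks: A sound and complete algorithm. In *AAAI*.

Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. In *UAI*.

Shpitser, I., and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 1219–1226.

Spirtes, P.; Meek, C.; and Richardson, T. 1995. Causal inference in the presence of latent variables and selection bias. In *UAI*.

Tian, J., and Pearl, J. 2002. On the testable implications of causal models with hidden variables. In *UAI*, 519–527.

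VanderWeele, T. J., and Shpitser, I. 2011. A new criterion for confounder selection. *Biometrics* 67(4):1406–1413.
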